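\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mult}{mult}
\allowdisplaybreaks

\title[Equal-Basin Bifurcation Models]{Equal-Basin Bifurcation Models: Discovering Every Solution Equally Often with Weight-Tied Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bifurcation model represents a set-valued solution map by iterating one operator from a random initial state. The existing representation theorems build this operator from the solutions themselves, and they do not control its size, its running time, or how often each solution appears. We show that for systems of complex polynomial equations all three can be controlled using only the residual. We give an explicit descent flow, an average of Levenberg--Marquardt directions, under which the basins of all simple solutions have exactly the same volume. This holds in every dimension and for every input with finitely many solutions. Colliding solutions are weighted by multiplicity, and a regular continuum of solutions is sampled uniformly. We then turn the flow into a single rational operator of polynomial size. It converges to a solution from almost every initialization, takes polynomially many iterations with high probability, and keeps the basins equal up to a prescribed total variation error. For discrete problems we construct an operator with exactly equal basins whose size is linear in that of a verifier, although it may need exponentially many iterations.
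\end{abstract}

\maketitle

\section{Introduction}

When a problem has several correct answers, we care both about whether a solver's output is correct and about which correct outputs it produces. A solver that always returns the same steady state of a nonlinear equation says nothing about the others. The target is a set-valued map
\[
\cF:\cK\rightrightarrows\cY,
\]
and we would like repeated runs on an input $x$ to explore all of $\cF(x)$.

Jore and Liu \cite{JL} proposed to represent such maps by \emph{\textbf{bifurcation models}}. One draws $y_0$ from a fixed distribution $\rho$ and iterates
\[
y_{k+1}=g(y_k,x),\qquad k=0,1,2,\ldots
\]
The dynamics is \emph{weight-tied}: the operator never changes, and it has no clock, no memory besides $y_k$, and no fresh randomness. A solution $\zeta\in\cF(x)$ is returned with probability equal to the measure of its basin,
\[
\rho\big(\{y_0: y_k\to\zeta\}\big).
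\]

It is proved in \cite{JL} that a map with finitely many locally Lipschitz branches is represented by an operator that is Lipschitz in $x$, away from the inputs where branches split or merge. That operator moves toward the nearest solution, so evaluating it requires solving the problem. The experiments in \cite{JL} instead train $g$ from an energy alone. On the Allen--Cahn equation the trained model collapses to one branch, and a diversity penalty restores other branches at the price of accuracy. It was left open whether a model that sees only the equations must pay such a price. We split this into three questions.
\begin{itemize}
\item[(Q1)] \textbf{Diversity.} Can a dynamics that only descends the residual, and is never shown a solution, reach all solutions equally often?
\item[(Q2)] \textbf{Cost.} Can a small operator do this in few iterations when the number of branches is exponential?
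\item[(Q3)] \textbf{Scope.} What remains true for combinatorial problems such as the Ising model?
\end{itemize}
Our answers are as follows.
\begin{itemize}
\item \textbf{Diversity.} For $m$ complex polynomial equations of degrees $d_1,\dots,d_m$ with finitely many solutions, an explicit descent flow gives every simple solution a basin of volume exactly $1/(d_1\cdots d_m)$. No separation or conditioning is assumed (Theorem~\ref{thm:flow}).
\item \textbf{Cost.} One rational operator reproduces this distribution up to an error $\eta$. Its size and its number of iterations to residual $\varepsilon$ are polynomial in the size of the equations, the degrees, $\log(1/\varepsilon)$ and $1/\eta$. It converges almost surely for every input, including those where branches merge (Theorem~\ref{thm:operator}).
\item \textbf{Scope.} Every discrete search problem has an operator with exactly equal basins and size linear in that of its verifier (Theorem~\ref{thm:discrete}). Fast convergence cannot be expected in this generality.
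\end{itemize}

Four lines of work are related to ours.
The first concerns equilibrium models \cite{BKK} and their expressive power \cite{LDOY}. After \cite{JL}, Liu \cite{Liu} constructed jointly Lipschitz, permutation-equivariant dynamics that reach every branch with positive probability. Li et al.\ \cite{Li} learn proximal operators in order to find multiple optima. These results do not determine the sizes of the basins.
The second line is gravitational allocation. Sodin and Tsirelson \cite{ST} observed that a gradient flow attached to a Gaussian entire function has basins of equal area; see also \cite{NSV,HPZ}. Theorem~\ref{thm:flow} reduces to their principle when $m=1$. In higher dimensions, the flows of \cite{CPPR} and of Poisson flow generative models \cite{PFGM} sum a force over the target points, which must therefore be known. Our flow uses only the value and the Jacobian of the equations at the current state.
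The third line is the complexity of root finding, where weight-tied dynamics are called purely iterative algorithms. McMullen \cite{McM} showed that no complex rational iteration is generally convergent for polynomials of degree at least four. Shub and Smale \cite{SS} showed that generally convergent iterations exist, also for systems, once complex conjugation is allowed. Homotopy continuation solves Smale's 17th problem \cite{BP,BC,Lai,BCL}, with bounds that are averaged over the input or polynomial in a condition number, and the method of \cite{BP} returns each root equally often. Continuation carries a start system and a path parameter. Our contribution concerns the form of the solver: we show that a memoryless descent from a uniform initial point suffices.
The fourth line supplies our tools. The differential forms in Appendix~\ref{app:flow} are instances of those of Levine \cite{Lev}, Bott--Chern \cite{BCh} and Mathai--Quillen \cite{MQ}. The use of a positive divergence to prove almost sure convergence is as in Rantzer \cite{Ran}. Lemma~\ref{lem:ldl} adapts Nevanlinna's lemma on the logarithmic derivative, with a singular potential of Carlson--Griffiths type \cite{CG}.

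Section~\ref{sec:theory} states the results for polynomial systems, and Section~\ref{sec:discrete} treats discrete problems. All proofs are in the appendices.

\section{Theoretical Results}\label{sec:theory}

This section answers (Q1) and (Q2). Fix degrees $d_1,\dots,d_m\ge1$, and put $D=\max_j d_j$ and $N=d_1\cdots d_m$. The input $x$ is the coefficient vector of a system $f=(f_1,\dots,f_m)$, where $f_j$ is a homogeneous polynomial of degree $d_j$ on $\C^{m+1}$. The state space is the complex projective space $\cY=\PP^m$, and
\[
\cF(x)=\{y\in\PP^m: f(y)=0\}.
\]
Affine systems are included by homogenization. If $\cF(x)$ is finite, B\'ezout's theorem says that the multiplicities $\mult(\zeta)$ of its points add up to $N$.

We represent points of $\cY$ by unit vectors $y$ and identify the tangent space with $y^\perp$. The initialization law $\rho$ is the uniform probability measure, that is, the law of the direction of a standard complex Gaussian vector. The input domain $\cK$ consists of the systems with $|f(y)|\le1$ for all unit vectors $y$; this is only a choice of scale. Throughout, $C$ and $c$ denote positive absolute constants.

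\subsection{Can Energy Descent Treat All Branches Equally?}

The nearest-solution dynamics of \cite{JL} does not, because its basins are Voronoi cells. For the equation $z(z^3-\delta^3)=0$, the cell of the root $z=0$ has area $O(\delta^2)$, so this root is almost never found. In addition, roots are permuted as $x$ travels along loops, so $\cF$ generally has no global branches from which to build an operator.

We work with the residual instead. At a unit vector $y$, set
\[
E=\sum_j|f_j(y)|^2,\qquad W=\sum_jd_j|f_j(y)|^2,\qquad A=\mathrm Df(y)|_{y^\perp}.
\]
The gradient of the energy $E$ is $2A^*f$. For $\tau\ge0$ and $s\in[0,1]$, let $M_\tau(s)=s(W+\tau)I+(1-s)A^*A$, and define
\begin{equation}\label{eq:field}
u_\tau(y)=-\Pi_\tau A^*f,\qquad
\Pi_\tau=\frac{\int_0^1\adj M_\tau(s)\,\dd s}{\int_0^1\det M_\tau(s)\,\dd s}.
\end{equation}
Here $\adj$ is the adjugate. Thus $u_\tau$ averages the Levenberg--Marquardt directions $-M_\tau(s)^{-1}A^*f$ with weights proportional to $\det M_\tau(s)$. Both integrands are polynomials in $s$. The field $u_0$ is defined wherever $E>0$.

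\begin{theorem}[Equal basins]\label{thm:flow}
Let $x\in\cK$ be nonzero, and let $y(t)$ solve $\dot y=u_0(y)$ with $y(0)\sim\rho$.
\begin{enumerate}[leftmargin=20pt]
\item (Descent). The energy $E(y(t))$ is nonincreasing. For $0<\varepsilon<1$, the expected time during which $E(y(t))\ge\varepsilon$ is at most $C\sqrt m\,\log(3mD/\varepsilon)$.
\item (Finitely Many Solutions). If $\cF(x)$ is finite, then for every $\zeta\in\cF(x)$,
\[
\Pr\big(y(t)\to\zeta\big)=\frac{\mult(\zeta)}{N}.
\]
\item (A Continuum of Solutions). Suppose $f_{r+1}=\dots=f_m=0$ and the differentials of $f_1,\dots,f_r$ are independent along $\cF(x)$. Then $y(t)$ converges almost surely, and its limit is distributed according to the normalized Riemannian volume of $\cF(x)$.
\end{enumerate}
\end{theorem}

In the example above, the root $z=0$ now has probability $1/4$ for every $\delta\ne0$. The proof in Appendix~\ref{app:flow} shows that, after a change of time, $u_0$ has divergence identically one. Volume is therefore created at the same rate everywhere. Every simple solution absorbs it at the same rate, so all basins have the same volume. The determinant weights in \eqref{eq:field} are what make the divergence constant.

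\textbf{Example.} On a grid with $m$ points, the steady Allen--Cahn equation $-\epsilon^2\Delta z+z^3-z=x$ is a system of $m$ cubics with no solution at infinity. For every forcing $x$ it has $3^m$ complex solutions, counted with multiplicity, and the flow samples them uniformly. When $\epsilon$ and $x$ are small, all of them are real by the implicit function theorem. The sample includes the steady states that are unstable for the physical evolution.

\subsection{Can a Small Operator Do It Quickly?}

Theorem~\ref{thm:flow} does not yet bound a number of iterations. If one equation is scaled by $10^{-100}$, trajectories run inside an extremely thin curved valley, and Euler steps that stay in the valley are extremely short. We therefore use Taylor steps of high order, and shorten them where the Taylor series is unreliable.

The operator has parameters $h,\tau\in(0,1/2]$ and integers $p,q\ge1$. In the chart $w\mapsto[y+w]$, with $w\in y^\perp\cong\R^{2m}$, let $\phi_y(t,w)$ be the flow of $u_\tau$. Expand
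\[
\phi_y(t,0)=\sum_{k\ge1}a_kt^k,\qquad \mathrm D_w\phi_y(t,0)=\sum_{k\ge0}V_kt^k,
\]
and define
\begin{equation}\label{eq:g}
S(y)=\sum_{k=0}^{p-1}\|V_k\|_F^2(2h)^{2k},\qquad
h_y=\frac{h}{1+2^{-q}S(y)},\qquad
g(y,x)=\Big[y+\sum_{k=1}^pa_kh_y^k\Big].
\end{equation}

\begin{theorem}[A small and fast operator]\label{thm:operator}
Let $\varepsilon,\eta\in(0,1/2)$ and $b=m+D+\log(1/\varepsilon)+1/\eta$. The parameters in \eqref{eq:g} and an integer $T\le b^C$ can be chosen, independently of $x$, so that the following hold for $y_{k+1}=g(y_k,x)$ with $y_0\sim\rho$.
\begin{enumerate}[leftmargin=20pt]
\item (Regularity and Size). The operator $g$ is rational in the real and imaginary parts of $(y,x)$, real-analytic everywhere, and jointly Lipschitz on $\cY\times\cK$. If $f$ is computed by a division-free circuit with $L\ge1$ gates, one evaluation of $g$ takes at most $b^CL$ arithmetic operations.
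\item (Convergence for Every Input). For every $x\in\cK$, the energy $E(y_k)$ is nonincreasing, and almost surely $y_k$ converges to a point $y_\infty\in\cF(x)$. Every solution is a fixed point, and every isolated solution is asymptotically stable.
\item (Speed). For every $x\in\cK$, $\Pr\big(E(y_T)<\varepsilon\big)\ge1-\eta$.
\item (Diversity). If $x\in\cK$, the set $\cF(x)$ is finite, and distinct solutions lie in distinct components of $\{E<\varepsilon\}$, then
\[
\frac12\sum_{\zeta\in\cF(x)}\Big|\Pr(y_\infty=\zeta)-\frac{\mult(\zeta)}N\Big|\le\eta .
\]
\end{enumerate}
\end{theorem}

The hypothesis in (4) says that the accuracy $\varepsilon$ tells the solutions apart. Suppose that $\|A^{-1}\|\le\kappa$ at every solution, with $\kappa\ge1$. By Taylor's formula, a sphere of radius $c/(\kappa D^2)$ about a solution encloses no other solution, and $E$ is at least a constant times $(\kappa D)^{-4}$ on it. So $\varepsilon$ of this order suffices, and the cost depends on $\kappa$ only through $\log\kappa$. For quadratic equations, an operator of polynomial size thus represents all $2^m$ branches and samples them almost uniformly.

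The proof is in Appendix~\ref{app:operator}. Its main step shows that, at most of the points the flow visits, the valley can be straightened by a holomorphic chart of inverse polynomial radius, however thin the valley is.

\section{Equal Basins Without Complex Structure}\label{sec:discrete}

We now turn to (Q3). Let $\mathrm{Ver}(\sigma,x)$ be a Boolean circuit with $L$ gates of fan-in at most two, and let
\[
\cF(x)=\{\sigma\in\{0,1\}^m:\mathrm{Ver}(\sigma,x)=1\}.
\]
For the Ising model, $x$ may encode integer couplings and a threshold, and $\cF(x)$ is then the set of spin configurations with energy below the threshold. The state space is $[0,1]^m$, with no auxiliary coordinates.

\begin{theorem}\label{thm:discrete}
There is a Lipschitz operator $g$ on $[0,1]^m$, computed by $O(L+m)$ arithmetic and $\max$ gates and one $m$-th root, with the following property. Whenever $\cF(x)\neq\varnothing$, every $\sigma\in\cF(x)$ is an asymptotically stable fixed point whose basin has volume exactly $1/|\cF(x)|$. From a uniform initialization, quadratic convergence begins after $O(6^m/|\cF(x)|)$ iterations on average.
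\end{theorem}

The construction in Appendix~\ref{app:discrete} is elementary. It performs rejection sampling with the digits of $y_0$ as the source of randomness. Search by transient chaos appears earlier in \cite{ERT,ET}.

\textbf{What does this say about selectors?} Take $\mathrm{Ver}$ to be a verifier for satisfiability. The bifurcation model has polynomial size, whereas no Boolean circuits of polynomial size select one solution unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This is an advantage in size, and it is paid for in time. An operator that can be simulated efficiently and finds solutions in polynomially many iterations would give $\mathsf{NP}\subseteq\mathsf{BPP}$. The same obstruction applies to finding real solutions of polynomial systems, which can encode satisfiability. This is why Theorem~\ref{thm:operator} concerns complex solutions.

\section{Conclusions}

The accuracy--diversity tradeoff observed in \cite{JL} is not forced by weight tying or by the absence of labels. For complex polynomial systems, a suitably preconditioned descent of the residual reaches all solutions equally often, and an operator of polynomial size does so approximately in polynomially many iterations. For discrete problems, small size and equal basins remain available, but fast convergence in general does not. Our operators are constructed explicitly. We do not prove that gradient training finds them, we report no experiments, and we have not optimized the exponents or the Lipschitz constants. Whether training can recover the preconditioner \eqref{eq:field} is a natural next question.

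\appendix

\section{Proof of Theorem \ref{thm:flow}}\label{app:flow}

Fix a nonzero $x\in\cK$. Write $u=u_0$ and $\cY^\circ=\{E>0\}$. This set has full measure, and $E\le W\le D$.

\subsection{The preconditioner}

\begin{lemma}[Averaged determinants]\label{lem:det}
Let $G,H\succeq0$ be $m\times m$ matrices with $G+H=I$. Put $M(s)=sG+(1-s)H$ and $\Delta=\int_0^1\det M$.
\begin{enumerate}[label=(\alph*)]
\item We have $I\preceq\Delta^{-1}\int_0^1\adj M\preceq(m+1)I$.
\item Let $\delta=1/(10(m+1)^2)$, and let $R(s)$ be a continuous family of complex matrices with $\|R(s)\|\le\delta$. Then $|\int_0^1\det(M+R)|\ge\Delta/2$, and the entries of $\int_0^1\adj(M+R)$ have modulus at most $\Delta/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $G$ and $H$ commute, we may diagonalize them by a unitary matrix. For $i+k\le m-1$,
\[
\int_0^1s\cdot s^i(1-s)^k\,\dd s=\frac{i+1}{i+k+2}\int_0^1s^i(1-s)^k\,\dd s\ge\frac1{m+1}\int_0^1s^i(1-s)^k\,\dd s,
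\]
and the same lower bound holds for the factor $1-s$. Hence, if $P$ is a product of at most $m-1$ diagonal entries of $M$,
\begin{equation}\label{eq:beta}
\frac1{m+1}\int_0^1P\le\int_0^1M_{jj}P\le\int_0^1P .
\end{equation}
This gives (a). For (b), first allow $\|R\|\le2\delta$. Expand $\det(M+R)$ in the principal minors of $R$. Those of order $k$ have modulus at most $(2\delta)^k$, so repeated use of \eqref{eq:beta} gives
\[
\Big|\int_0^1\det(M+R)-\Delta\Big|\le\big((1+2(m+1)\delta)^m-1\big)\Delta\le\Delta/2 .
\]
This estimate is unitarily invariant. Adding $\delta$ to one entry of $R$ changes the determinant by $\delta$ times a cofactor, which bounds the adjugate.
\end{proof}

Dividing $M_\tau(s)$ by the commuting matrix $(W+\tau)I+A^*A$ and applying (a), we obtain
\begin{equation}\label{eq:LM}
\big((W+\tau)I+A^*A\big)^{-1}\preceq\Pi_\tau\preceq(m+1)\big((W+\tau)I+A^*A\big)^{-1}.
\end{equation}
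In particular $0\ge\dd E(u)\ge-2(m+1)E$. So $E$ is nonincreasing along $u$, and the flow $\varphi_t$ of $u$ is defined on $\cY^\circ$ for all $t\in\R$.

\subsection{The divergence identity}

Let $\dd^c=\frac i{4\pi}(\bar\partial-\partial)$ and $\omega=\dd\dd^c\log|z|^2$, so that $\rho=\omega^m$. On $\PP^m$ define
\[
e_j=\frac{|f_j(z)|^2}{|z|^{2d_j}},\qquad \beta_j=\dd\dd^ce_j+d_je_j\,\omega,\qquad\beta=\sum_j\beta_j .
\]
At the center of the chart $w\mapsto[y+w]$, in orthonormal coordinates,
\[
\omega=\frac i{2\pi}\sum_k\dd w_k\wedge\dd\bar w_k,\qquad
\beta_j=\frac i{2\pi}\,\dd f_j\wedge\dd\bar f_j,\qquad \partial e_j=\bar f_j\,\dd f_j .
\]
Thus $\beta_j\ge0$, and $\omega$ and $\beta$ have Hermitian matrices $I$ and $A^*A$. These formulas and the definition of $\beta_j$ give
\begin{equation}\label{eq:rules}
\beta_j^2=\dd e_j\wedge\beta_j=\dd^ce_j\wedge\beta_j=0,\qquad
\dd e_j\wedge\dd^ce_j=e_j\beta_j,\qquad \dd\beta_j=d_j\,\dd e_j\wedge\omega .
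\end{equation}
For $\lambda\ge0$, set $\alpha_j(\lambda)=\exp(-\lambda d_je_j)(\omega+\lambda\beta_j)$ and
\[
\nu_\lambda=\bigwedge_{j=1}^m\alpha_j(\lambda)=e^{-\lambda W}\sum_{k=0}^m\omega^{m-k}\wedge\frac{(\lambda\beta)^k}{k!},\qquad
\Xi_\lambda=e^{-\lambda W}\sum_{k=0}^{m-1}\omega^{m-1-k}\wedge\frac{(\lambda\beta)^k}{k!}.
\]

\begin{lemma}[A family of probability measures]\label{lem:closed}
Each $\alpha_j(\lambda)$ is a nonnegative closed form cohomologous to $\omega$. Hence $\nu_\lambda$ is a probability measure. Moreover, $\partial_\lambda\nu_\lambda=\dd(\dd^cE\wedge\Xi_\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:rules},
\[
\partial_\lambda\alpha_j=\exp(-\lambda d_je_j)\big(\beta_j-d_je_j\omega-\lambda d_je_j\beta_j\big)=\dd\big(\exp(-\lambda d_je_j)\,\dd^ce_j\big).
\]
Since $\alpha_j(0)=\omega$, the first claim follows. By the product rule, $\partial_\lambda\nu_\lambda$ is the exterior derivative of
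\[
e^{-\lambda W}\sum_j\dd^ce_j\wedge\bigwedge_{i\ne j}(\omega+\lambda\beta_i).
\]
This form equals $\dd^cE\wedge\Xi_\lambda$, because $\beta_i^2=0$ and $\dd^ce_j\wedge\beta_j=0$.
\end{proof}

On $\cY^\circ$, put $\omega_s=s\omega+(1-s)\beta/W$ and define
\[
\mu=\int_0^1\omega_s^m\,\dd s=\frac1{m+1}\sum_{k=0}^m\omega^{m-k}\wedge\Big(\frac\beta W\Big)^k,\qquad
\Xi=m\int_0^1\omega_s^{m-1}\,\dd s=\sum_{k=0}^{m-1}\omega^{m-1-k}\wedge\Big(\frac\beta W\Big)^k .
\]
Then $\rho\le(m+1)\mu$. The matrix of $\omega_s$ is $M_0(s)/W$. So for a real $(1,1)$-form $\Theta$, identified with its Hermitian matrix,
\begin{equation}\label{eq:trace}
\Theta\wedge\Xi=W\tr(\Theta\,\Pi_0)\,\mu .
\end{equation}

\begin{lemma}[Constant divergence]\label{lem:div}
Let $v=\frac12\frac{\dd\mu}{\dd\rho}\,u$ on $\cY^\circ$. For every smooth real function $\chi$,
\begin{equation}\label{eq:v}
\dd\chi(v)\,\rho=-\int_0^\infty\dd\chi\wedge\dd^cE\wedge\Xi_\lambda\,\dd\lambda ,
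\end{equation}
and the divergence of $v$ with respect to $\rho$ is identically $1$.
\end{lemma}

\begin{proof}
Termwise integration gives $\Phi:=\int_0^\infty\dd^cE\wedge\Xi_\lambda\,\dd\lambda=\dd^cE\wedge\Xi/W$. The $(1,1)$-part of $\dd\chi\wedge\dd^cE$ is $\frac i{4\pi}(\partial\chi\wedge\bar\partial E+\partial E\wedge\bar\partial\chi)$, and $\bar\partial E$ has coefficient vector $A^*f$. So \eqref{eq:trace} gives $\dd\chi\wedge\Phi=-\frac12\dd\chi(u)\,\mu$, which is \eqref{eq:v}. Equivalently, $\iota_v\rho=-\Phi$. On compact subsets of $\cY^\circ$, the integrand of $\Phi$ and its derivatives decay exponentially in $\lambda$, and $\nu_\lambda\to0$. By Lemma~\ref{lem:closed},
\[
\dd(\iota_v\rho)=-\int_0^\infty\partial_\lambda\nu_\lambda\,\dd\lambda=\nu_0=\rho .\qedhere
\]
\end{proof}

\subsection{Where the flow spends its time}

\begin{lemma}[Occupation measure]\label{lem:occ}
Let $y_0\sim\rho$. For every Borel set $O\subset\cY^\circ$ and every $t\ge0$,
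\[
\mathbb E\int_0^\infty\mathbf 1_O(\varphi_{t'}(y_0))\,\dd t'=\tfrac12\mu(O),\qquad
\Pr(\varphi_t(y_0)\in O)\le(m+1)\mu(O).
\]
\end{lemma}

\begin{proof}
A backward orbit of $v$ stays in a compact subset of $\cY^\circ$, since $E$ does not decrease along it. So the time-$t$ map of $v$ is a diffeomorphism from its domain onto all of $\cY^\circ$. Its Jacobian is $e^t$ by Lemma~\ref{lem:div}. Hence the $v$-orbit of $y_0$ exists at time $t$ and lies in $O$ with probability $e^{-t}\rho(O)$. Its expected time in $O$ is therefore $\rho(O)$, and changing time from $v$ to $u$ gives the first claim.

The Lie derivative of $\mu$ along $u$ is $2\rho\ge0$. Therefore $\rho(\varphi_{-t}O)\le(m+1)\mu(\varphi_{-t}O)\le(m+1)\mu(O)$.
\end{proof}

\begin{lemma}[Mass bounds]\label{lem:mass}
Let $0<\varepsilon<1$, and let $\Theta$ be a closed positive $(1,1)$-current on $\PP^m$ cohomologous to $K\omega$. Then
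\[
\mu(E\ge\varepsilon)\le C\sqrt m\,\log\frac{3mD}\varepsilon,\qquad
\int_{E\ge\varepsilon}\Theta\wedge\Xi\le Cm^{5/2}K\log\frac{3mD}\varepsilon .
\]
\end{lemma}

\begin{proof}
We know that $\int\nu_\lambda=1$. Comparing expansions term by term gives $\Xi_\lambda\le\sum_j\bigwedge_{i\ne j}\alpha_i(\lambda)$, so $\int\Theta\wedge\Xi_\lambda\le mK$ by Lemma~\ref{lem:closed}. Integrate both relations against $\dd\lambda/\lambda$ over $[1/D,3m/\varepsilon]$. For $\varepsilon\le W\le D$ and $0\le k\le m$, Stirling's formula gives
\[
\int_{1/D}^{3m/\varepsilon}e^{-\lambda W}\frac{(\lambda W)^k}{k!}\frac{\dd\lambda}\lambda
\ge\int_{k+1}^{k+2}e^{-a}\frac{a^{k-1}}{k!}\,\dd a\ge c\,m^{-3/2}.
\]
Comparison with the definitions of $\mu$ and $\Xi$ finishes the proof.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:flow}}

Claim (1) follows from Lemmas~\ref{lem:occ} and~\ref{lem:mass}. In particular, $E(y(t))\to0$ almost surely.

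Assume the hypothesis of (3), allowing $r=m$. By \eqref{eq:rules}, $\dd^cE\wedge\beta^k=0$ for $k\ge r$. Hence $\int_0^\infty|\dd^cE\wedge\Xi_\lambda|\,\dd\lambda$ and $|v|$ are $O(W^{1/2-r})$. This function is integrable, because $W$ is comparable to the squared distance to a submanifold of real codimension $2r$. By Lemma~\ref{lem:occ}, the expected length of the trajectory is $\int|v|\,\dd\rho<\infty$. So the trajectory converges almost surely to a point $y(\infty)$, and for smooth $\chi$,
\begin{equation}\label{eq:endpoint}
\mathbb E\,\chi(y(\infty))=\int\chi\,\dd\rho+\int\dd\chi(v)\,\dd\rho .
\end{equation}
By \eqref{eq:v}, Fubini's theorem, Stokes' theorem and Lemma~\ref{lem:closed}, the right side equals $\lim_{\lambda\to\infty}\int\chi\,\dd\nu_\lambda$.

We compute this limit by Laplace's method. Since $\int e^{-\lambda W}\dd\rho=O(\lambda^{-r})$ and $\beta^{r+1}=0$, only the term
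\[
\lambda^re^{-\lambda W}\,\beta_1\wedge\dots\wedge\beta_r\wedge\omega^{m-r}
\]
of $\nu_\lambda$ contributes. Near a point of $\cF(x)$, choose unit representatives smoothly and use $z_j=f_j(y)$, $j\le r$, as transverse coordinates. Then $W=\sum d_j|z_j|^2$ and $\beta_j=\frac i{2\pi}\dd z_j\wedge\dd\bar z_j+O(|z|)$. Moreover,
\[
\int_\C\lambda e^{-\lambda d_j|z_j|^2}\frac i{2\pi}\,\dd z_j\wedge\dd\bar z_j=\frac1{d_j}.
\]
So $y(\infty)$ has law $(d_1\cdots d_r)^{-1}\omega^{m-r}|_{\cF(x)}$. This is a constant multiple of the Riemannian volume, which proves (3). For $r=m$ it proves (2) when all solutions are simple.

Finally, let $\cF(x)$ be any finite solution set. Since $E(y(t))\to0$, the trajectory converges almost surely. Choose $\chi$ equal to $1$ near $\zeta$ and to $0$ near the other solutions. Then $\dd\chi(v)$ is bounded, so \eqref{eq:endpoint} holds, and its right side is continuous in the coefficients near $x$. Approximate $x$ by systems with only simple solutions. Exactly $\mult(\zeta)$ of their $N$ solutions tend to $\zeta$, so the right side equals $\mult(\zeta)/N$. This proves (2). \qed

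\section{Proof of Theorem \ref{thm:operator}}\label{app:operator}

If $x=0$, then $g$ is the identity and every point is a solution. So let $x\in\cK$ be nonzero, and keep the notation of Appendix~\ref{app:flow}. Since $b\ge4$, constant factors can be absorbed into $b^C$. Cauchy's estimate gives $\|A\|\le3D$. Put
\[
\Omega=\{E\ge\varepsilon/2\},\qquad |w|_*^2=|w|^2+|Aw|^2/W\quad(w\in y^\perp).
\]
By Lemma~\ref{lem:mass}, $\mu(\Omega)\le b^C$.

\subsection{The field in a holomorphic chart}

Let $\xi\mapsto[Z(\xi)]$ be a local parametrization of $\PP^m$, with $Z$ holomorphic. Put $F=f\circ Z$, $n=|Z|^2$, and $A_j=\mathrm DF_j-d_jF_j\,Z^*\mathrm DZ/n$. Then $W=\sum_jd_jn^{-d_j}|F_j|^2$. By Euler's identity, the forms $\omega$, $\beta$ and $\bar\partial E$ are represented by
\[
G=\frac1n\,\mathrm DZ^*\Big(I-\frac{ZZ^*}n\Big)\mathrm DZ,\qquad
H=\sum_jn^{-d_j}A_j^*A_j,\qquad \mathbf e=\sum_jn^{-d_j}A_j^*F_j .
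\]
In these coordinates, \eqref{eq:field} reads
\begin{equation}\label{eq:chart}
u_\tau=-\frac{\int_0^1\adj\big(s(W+\tau)G+(1-s)H\big)\,\dd s}{\int_0^1\det\big(s(W+\tau)G+(1-s)H\big)\,\dd s}\;\mathbf e .
\end{equation}

\subsection{Most points have a large chart}

\begin{lemma}[Logarithmic derivatives]\label{lem:ldl}
Let $\Psi=P/Q$, where $Q\neq0$ and the finitely many components of $P$ are homogeneous polynomials of degree $K$. Put $\psi=2+\log(1+|\Psi|^2)$. Then
\[
\int_\Omega\frac{\|\dd\Psi\|_*^2}{(1+|\Psi|^2)\psi^2}\,\dd\mu\le b^CK,
\]
where $\|\cdot\|_*$ is the Hilbert--Schmidt norm with respect to $|\cdot|_*$.
\end{lemma}

\begin{proof}
On $\{Q\ne0\}$ we have $\dd\dd^c\psi\ge0$ and $\psi\ge2$. Therefore
\[
\Theta:=\dd\dd^c(\psi-\log\psi)
=\Big(1-\frac1\psi\Big)\dd\dd^c\psi+\frac{\dd\psi\wedge\dd^c\psi}{\psi^2}
\ge\frac{\dd\dd^c\psi+\dd\psi\wedge\dd^c\psi}{\psi^2}
=\frac{\dd\dd^c|\Psi|^2}{(1+|\Psi|^2)\psi^2}.
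\]
On $\C^{m+1}\setminus\{Q=0\}$, the function $U=\log(|Q|^2+|P|^2)-\log\psi$ is a potential for $\Theta$. It is plurisubharmonic and locally bounded above near $\{Q=0\}$, so it extends plurisubharmonically across this hypersurface. The function $U-K\log|z|^2$ descends to $\PP^m$. Thus $K\omega+\dd\dd^c(U-K\log|z|^2)$ is a closed positive current that extends $\Theta$ and is cohomologous to $K\omega$.

By \eqref{eq:trace} and \eqref{eq:LM}, $\dd\dd^c|\Psi|^2\wedge\Xi\ge\|\dd\Psi\|_*^2\,\mu$. The claim now follows from Lemma~\ref{lem:mass}.
\end{proof}

\begin{definition}[Good points]
Let $C_0$ be a constant and $0<r\le1$. A point $y\in\Omega$ is \emph{$r$-good} if there is a holomorphic map $Z:\{\xi\in\C^m:|\xi|<r\}\to\C^{m+1}$ such that $Z(0)=y$, $G+H/W=I$ at $\xi=0$, and, on the whole ball,
\[
\|\mathrm DZ\|\le b^{C_0},\qquad\|\mathrm D(f\circ Z)\|\le b^{C_0}\sqrt{W(y)} .
\]
\end{definition}

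\begin{lemma}[Most points are good]\label{lem:good}
For a suitable absolute constant $C_0$ and every $0<r\le1$, all points of $\Omega$ outside a set of $\mu$-measure at most $b^Cr^{3/2}$ are $r$-good.
\end{lemma}

\begin{proof}
\textbf{Step 1: Random coordinates.}
Draw three independent objects: a standard complex Gaussian linear form $\ell$ on $\C^{m+1}$, a standard complex Gaussian $m\times(2m+1)$ matrix $\mathsf P$, and a uniformly random power of two $\sigma\in[\sqrt\varepsilon/4,\sqrt D]$. Define rational maps on $\PP^m$ by
\[
Y([z])=\Big(\frac z{\ell(z)},\ \frac1\sigma f\Big(\frac z{\ell(z)}\Big)\Big),\qquad X=\mathsf PY .
\]
Call the triple \emph{adapted} to $y\in\Omega$ if
\[
1\le|\ell(y)|\le1+1/D,\qquad\|\ell|_{y^\perp}\|\le2\sqrt m,\qquad\sigma\le\sqrt{W(y)}<2\sigma,
\]
and the singular values of $\mathsf P$ restricted to the range of $\dd Y(y)$ lie in $[b^{-C},b^C]$.

For each $y\in\Omega$, the triple is adapted with probability at least $b^{-C}$. Indeed, the three displayed conditions are independent and have probabilities at least $c/D$, $3/4$ and $c/b$. Given $\ell$ and $\sigma$, the restriction of $\mathsf P$ is a square Gaussian matrix, so the last condition has probability at least $1/2$.

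For $w\in y^\perp$, the components of $\dd Y(w)$ are
\[
\frac1{\ell(y)}\Big(w-\frac{\ell(w)}{\ell(y)}y\Big)
\qquad\text{and}\qquad
\frac1{\sigma\ell(y)^{d_j}}\Big((Aw)_j-d_jf_j(y)\frac{\ell(w)}{\ell(y)}\Big).
\]
For an adapted triple, $1\le|\ell(y)|^{d_j}\le3$. Also $\sum_jd_j^2|f_j|^2\le DW$. Hence $|w|_*$, $|\dd Y(w)|$ and $|\dd X(w)|$ agree up to factors $b^C$. In particular, $X$ is a system of local coordinates at $y$.

\textbf{Step 2: Bounds on finitely many derivatives.}
Discard the triples for which the Jacobian of $X$ vanishes identically; they are adapted to no point. Let $\Psi_k$ list all entries of the tensors $\mathrm D_XY,\dots,\mathrm D_X^kY$. On the affine space $\{\ell=1\}$, the maps $X$ and $Y$ are polynomials of degree at most $D$. By Cramer's rule and induction, $(\det\mathrm DX)^{2k}\Psi_k$ is polynomial of degree at most $D+2kmD$. So Lemma~\ref{lem:ldl} applies to $\Psi_k$ with $K=3kmD$. Denote its integrand by $I_k$, and put $\psi_k=2+\log(1+|\Psi_k|^2)$.

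Fix $\vartheta\ge3$ and an integer $J\ge2$. Sum the bounds of Lemma~\ref{lem:ldl} over $k<J$ and average over the triple. By Fubini's theorem and Step 1, every $y\in\Omega$ outside a set of $\mu$-measure at most
\begin{equation}\label{eq:tail}
b^CJ^2/\vartheta^2
\end{equation}
has an adapted triple with $I_k(y)\le\vartheta^2$ for all $k<J$. Fix such a point and triple. By Step 1, at $y$ we have $|\Psi_1|\le b^C$ and
\[
1+|\Psi_{k+1}|^2=1+|\Psi_1|^2+\|\mathrm D_X\Psi_k\|_F^2\le(b^C\vartheta\psi_k)^2(1+|\Psi_k|^2).
\]
The numbers $\psi_k$ increase with $k$. Taking logarithms gives $\psi_J\le C\log b+2J\log(b^C\vartheta\psi_J)$, and hence $\psi_J\le CJ\log(bJ\vartheta)$. Consequently,
\begin{equation}\label{eq:jets}
\|\mathrm D_X^kY(y)\|\le b^C\Lambda^{k-1}\quad(1\le k\le J),\qquad\Lambda=b^C\vartheta J\log(bJ\vartheta).
\end{equation}

\textbf{Step 3: The Taylor polynomial is a chart.}
Let $\widehat Y(\xi)=(\widehat Z(\xi),\widehat F(\xi))$ be the Taylor polynomial of degree $J$ of $Y$ in the variable $\xi=X-X(y)$. By \eqref{eq:jets}, on a ball of radius $R=1/(b^C\Lambda)$ we have $\|\mathrm D\widehat Y\|\le b^C$ and $|\widehat Y-\widehat Y(0)|\le1$. On this ball, the polynomial $f(\widehat Z)/\sigma-\widehat F$ is bounded by $2^{Cb}$, and it vanishes to order $J+1$ at the origin. By the Schwarz lemma and Cauchy's estimate,
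\[
\big\|\mathrm D(f\circ\widehat Z)/\sigma-\mathrm D\widehat F\big\|\le2^{Cb-J}/R\qquad\text{for }|\xi|\le R/4 .
\]
None of the constants so far depends on $J$. We may therefore take $J=\lceil b^{C_1}\log\vartheta\rceil$, with $C_1$ an absolute constant large enough that the right side is at most $1$.

Multiply $\widehat Z$ by $\ell(y)$, so that its value at the origin is $y$. By Step 1, a linear change of $\xi$ of norm at most $b^C$ achieves $G+H/W=I$ at the origin. Thus $y$ is $r$-good with $r=1/(b^C\vartheta\log^2\vartheta)$, and \eqref{eq:tail} is at most $b^Cr^{3/2}$. Varying $\vartheta$ covers all $r\le b^{-C}$. For larger $r$, the claim follows from $\mu(\Omega)\le b^C$.
\end{proof}

\subsection{One step near a good point}

\begin{lemma}[Local accuracy]\label{lem:local}
There is an absolute constant $C_2$ with the following property. Let $y$ be $r$-good and $h=r/b^{C_2}$. Put $\Gamma=(b/(\varepsilon r))^C$, with $C$ sufficiently large. If $2^{-p},2^{-q}\le\tau$ and $\dist(\tilde y,y)+\tau\le1/\Gamma$, then
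\[
\dist\big(g(\tilde y,x),\varphi_h(y)\big)\le\Gamma\big(\dist(\tilde y,y)+\tau\big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: The flow in the good chart.}
Formula \eqref{eq:chart} is unchanged if we divide $F$ by $\sqrt{W(y)}$ and $\tau$ by $W(y)$. After this rescaling, $W=1$ and $G+H=I$ at the origin. Treat $\bar\xi$ as an independent complex variable $\xi'$, and allow $\tau$ to be complex.

The first derivatives of $Z$ and $F$ are at most $b^{C_0}$. By Cauchy's estimate, their second derivatives are at most $b^C/r$ on $|\xi|\le r/2$. As long as $|n-1|\le1/(2D)$, the quantities $W,G,H,\mathbf e$ are bounded by $b^C$ and depend in a $b^C$-Lipschitz way on $Z,F,\mathrm DZ,\mathrm DF$ and their conjugates. So there is $r_1=r/b^C$ such that, for $|\xi|,|\xi'|\le r_1$ and an original parameter $|\tau|\le\varepsilon/b^C$, the matrices $(W+\tau)G$ and $H$ stay within $\delta$ of $G(0)$ and $H(0)$. Here $\delta$ is the constant of Lemma~\ref{lem:det}. We also arrange that $|Z-y|\le1/10$ there.

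By Lemma~\ref{lem:det}(b), the field \eqref{eq:chart} is holomorphic in $(\xi,\xi',\tau)$ on this domain and bounded by $b^C$. The same holds for the conjugate field, which drives $\xi'$. If $C_2$ is large, solutions starting in $|\xi|,|\xi'|\le r_1/2$ exist and stay in the domain for complex times $|t|\le8h$. They depend holomorphically on $t$, $\tau$ and the initial point. For $\xi'=\bar\xi$, the matrix $WG+H$ is positive definite. So $[Z]$ is a local biholomorphism, and the real solutions project to trajectories of $u_\tau$.

\textbf{Step 2: The flow in the chart centered at $\tilde y$.}
At the origin, $G\succeq(1+\|A\|^2/W(y))^{-1}I\succeq\varepsilon b^{-C}I$. By the inverse function theorem and Cauchy's estimate, $[Z]$ has a holomorphic inverse on a ball of radius $(\varepsilon r/b)^C$ about $y$, with values in $|\xi|\le r_1/2$. The flow $\phi_{\tilde y}$ is the composition of this inverse, the flow of Step 1, and the map $\xi\mapsto Z(\xi)/(\tilde y^*Z(\xi))-\tilde y$. The first and last maps are holomorphic, so they act separately on the conjugate variables.

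Hence there is $\Gamma_0=(b/(\varepsilon r))^C$ with the following property. Whenever $\dist(\tilde y,y)\le1/\Gamma_0$, the map $\phi_{\tilde y}$ extends holomorphically, and is bounded by an absolute constant, on
\[
|t|\le8h,\qquad w\in\C^{2m}\text{ with }|w|\le1/\Gamma_0,\qquad|\tau|\le1/\Gamma_0 .
\]

\textbf{Step 3: The error.}
Cauchy's estimates give $|a_k|\le C(8h)^{-k}$ and $\|V_k\|\le C\Gamma_0(8h)^{-k}$. So $S(\tilde y)\le Cm\Gamma_0^2$ and $0\le h-h_{\tilde y}\le Cm\Gamma_0^2\,2^{-q}h$. Truncating the Taylor series costs at most $C2^{-p}$. Replacing $h_{\tilde y}$ by $h$ costs at most $Cm\Gamma_0^2\,2^{-q}$. Finally, Cauchy's estimate for $\phi_y$ shows that replacing $(\tilde y,\tau)$ by $(y,0)$ moves the time-$h$ point by at most $C\Gamma_0(\dist(\tilde y,y)+\tau)$. Adding the three errors proves the lemma.
\end{proof}

\subsection{One step at an arbitrary point}

\begin{lemma}[Global descent]\label{lem:descent}
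Given $h,\tau\in(0,1/2]$, there are integers $p,q\le(b\log(2/\tau))^C$, independent of $x\in\cK$ and with $2^{-p},2^{-q}\le\tau$, such that the following holds. Every $y$ is joined to $g(y,x)$ by a curve on which $E\le E(y)$, and
\begin{equation}\label{eq:descent}
E(y)-E(g(y,x))\ge c_*|\nabla E(y)|\,\max\big\{|\nabla E(y)|,\ \dist(y,g(y,x))\big\},
\end{equation}
where $c_*>0$ does not depend on $y$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Crude bounds.}
Apply \eqref{eq:chart} with $Z=y+w$, and multiply its numerator and denominator by $n^{m(D+2)}$. The field becomes $P(w)/Q(w)$, where $P$ and $Q$ are real polynomials on $\R^{2m}$ of degree at most $K=m(2D+3)$, with coefficients at most $2^{b^C}$. Since $\det G=n^{-m-1}$, we have $Q\ge\tau^m/(m+1)$ on $\R^{2m}$.

By \eqref{eq:LM} and Cauchy's existence theorem for analytic differential equations, there is an integer $B$ with $K+\log_2(1/\tau)\le B\le b^C\log(2/\tau)$ such that, for all $y$ and $x$,
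\[
Q\ge2^{-B}\text{ on }\R^{2m},\qquad |a_1|\le2^B,\qquad\|V_k\|\le2^{Bk},\qquad2^{-B}I\preceq\Pi_\tau\preceq2^BI,
\]
and such that $P$, $\mathrm DP$ and $Q$ are bounded by $2^B(1+|w|)^K$ on $\C^{2m}$. Take $q=B+2$.

\textbf{Step 2: The step almost solves the differential equation.}
Let $w(t)=\sum_{k=1}^pa_kt^k$. A flow carries its own vector field along, so $\partial_t\phi_y(t,0)=\mathrm D_w\phi_y(t,0)a_1$. Hence
\begin{equation}\label{eq:wdot}
\dot w(t)=\sum_{k=0}^{p-1}t^kV_ka_1 .
\end{equation}
We claim that $\sum_{k<p}\|V_k\|(2h_y)^k\le\sqrt p\,2^q$. If $S(y)\le2^{2q}$, this is the Cauchy--Schwarz inequality. Otherwise $2h_y\le2^{-B-1}$, and the sum is at most $2$.

Thus $|w(t)|$ and $|\dot w(t)|$ are at most $\sqrt p\,2^q|a_1|$ on the complex disk $|t|\le2h_y$. Since $P(0)=Q(0)a_1$, the polynomial $Q(w(t))\dot w(t)-P(w(t))$ is bounded there by $(p2^B)^{CK}|a_1|$. It is divisible by $t^p$, so on $[0,h_y]$ the Schwarz lemma improves this bound by a factor $2^{-p}$. Take $p$ to be a sufficiently large constant multiple of $B^3$, and divide by $Q\ge2^{-B}$. The chart does not increase lengths, so the curve $\gamma(t)=[y+w(t)]$ satisfies
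\[
\dot\gamma=u_\tau(\gamma)+\mathbf r,\qquad|\mathbf r(t)|\le2^{-10B}|a_1|\qquad(0\le t\le h_y).
\]

\textbf{Step 3: The energy decreases.}
Along $\gamma$ we have $\nabla E=-2\Pi_\tau^{-1}(\dot\gamma-\mathbf r)$. Therefore
\[
\frac{\dd}{\dd t}E(\gamma)\le-\langle\Pi_\tau^{-1}\dot\gamma,\dot\gamma\rangle+\langle\Pi_\tau^{-1}\mathbf r,\mathbf r\rangle\le-2^{-B}|\dot\gamma|^2+2^{-19B}|a_1|^2 .
\]
For $0\le t\le2^{-B-4}$, equation \eqref{eq:wdot} gives $|\dot w-a_1|\le|a_1|/15$ and $|w|\le1/8$, so $|\dot\gamma|\ge|a_1|/2$. Hence $\int_0^t|\dot\gamma|^2\ge2^{-B-6}t|a_1|^2$ for all $t\le h_y$, and
\[
E(\gamma(t))\le E(y)-2^{-B-1}\int_0^t|\dot\gamma|^2 .
\]
At $t=h_y$, the integral is at least $\dist(y,g(y,x))^2$. It is also at least a fixed multiple of $|\nabla E(y)|^2$, because $h_y$ has a positive minimum on $\cY$ and $|a_1|\ge2^{-B-1}|\nabla E(y)|$. This gives \eqref{eq:descent}.
\end{proof}

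\begin{lemma}[Almost sure convergence]\label{lem:conv}
With $p$ and $q$ as in Lemma~\ref{lem:descent}, claim (2) of Theorem~\ref{thm:operator} holds.
\end{lemma}

\begin{proof}
We follow the arguments of \cite{AMA,Lee}, and write $g$ for the real-analytic map $g(\cdot,x)$. By \eqref{eq:descent} and \eqref{eq:wdot}, its fixed points are exactly the critical points of $E$. We use \L ojasiewicz's inequality for an analytic function on a compact manifold: for each real $e$ there are $\theta\in(0,1)$ and $c_e>0$ such that $|\nabla E|\ge c_e|E-e|^\theta$ wherever $|E-e|\le c_e$.

Take $e=\lim E(y_k)$. By \eqref{eq:descent} and concavity, for large $k$ the distance $\dist(y_k,y_{k+1})$ is at most a fixed multiple of
\[
(E(y_k)-e)^{1-\theta}-(E(y_{k+1})-e)^{1-\theta}.
\]
So every orbit converges to a critical point. Next let $\zeta$ be an isolated solution. The components of small sublevel sets of $E$ that contain $\zeta$ shrink to $\zeta$, and they are forward invariant by Lemma~\ref{lem:descent}. By \L ojasiewicz's inequality with $e=0$, they contain no other critical point. So $\zeta$ is asymptotically stable.

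Now let $y$ be a critical point with $f(y)\ne0$. Then $A^*f=0$, so the square matrix $A$ has a kernel. The form $\dd\dd^cE=\beta-W\omega$ is negative on this kernel, and thus the Hessian of $E$ has a negative eigenvalue. Since $\Pi_\tau\succ0$, the matrix $\mathrm Du_\tau(y)=-\frac12\Pi_\tau\nabla^2E(y)$ has a positive eigenvalue. By \eqref{eq:wdot},
\[
\mathrm Dg(y)=\sum_{k=0}^p\frac{\big(h_y\,\mathrm Du_\tau(y)\big)^k}{k!}
\]
has an eigenvalue greater than $1$.

Split the tangent space into the spectral subspaces of $\mathrm Dg(y)$ for moduli $>1$ and $\le1$, with adapted norms. In a small coordinate ball about $y$, suppose that the first component of the difference of two points dominates the second. Then the same is true of their images, and the first component grows by a fixed factor greater than $1$. So each translate of the first subspace contains at most one point whose orbit stays in the ball forever. By Fubini's theorem, such points form a null set. Countably many such balls cover the critical points with $f\ne0$.

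It remains to check that preimages of null sets under $g$ are null. The curves $\gamma$ give a homotopy from the identity to $g$, so $g$ has degree one. Its Jacobian is therefore not identically zero, and by analyticity it vanishes only on a null set. Elsewhere $g$ is a local diffeomorphism. Hence almost no orbit converges to a critical point with $f\neq0$.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:operator}}

\textbf{Choice of parameters.}
By Theorem~\ref{thm:flow}(1) and Markov's inequality, there is $1\le t_*\le b^C$ such that $\varphi_{t_*}(y_0)\notin\Omega$ with probability at least $1-\eta/2$. Given $r$, put $h=r/b^{C_2}$, $T=\lceil t_*/h\rceil$ and $y_k^*=\varphi_{kh}(y_0)$. By Lemmas~\ref{lem:occ} and~\ref{lem:good}, the probability that some $y_k^*$ with $k<T$ lies in $\Omega$ and is not $r$-good is at most
\[
T(m+1)\,b^Cr^{3/2}\le b^{C'}r^{1/2}.
\]
Choose $r=b^{-C''}$ so that this is at most $\eta/2$. Then $T\le b^C$.

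Take $\Gamma$ from Lemma~\ref{lem:local}, large enough that $E$ varies by less than $\varepsilon/2$ over any distance $1/\Gamma$. It does not depend on $\tau$, $p$ or $q$. Set $\tau=(2\Gamma)^{-T-1}$, and take $p$ and $q$ from Lemma~\ref{lem:descent}. Then $\log(1/\tau)$, $p$ and $q$ are at most $b^C$, and no parameter depends on $x$.

\textbf{Claims (1) and (2).}
The coefficients $a_k$ and $V_k$ are polynomials in the derivatives of the rational field \eqref{eq:chart} at $w=0$. Its denominator is positive for every $(y,x)$, because $\tau>0$. So $g$ is real-analytic, and hence Lipschitz on $\cY\times\cK$. Any nonzero representative $y$ and any basis of $y^\perp$ give the same point $g(y,x)$, provided that norms are computed with the Gram matrix. So no square roots are needed, and $g$ is rational.

One evaluation of \eqref{eq:chart} costs $b^CL$ operations. We obtain $\mathrm Df$ by differentiating the circuit, the determinants and adjugates by the Faddeev--LeVerrier recursion, and the integrals by interpolation at $m+1$ nodes. The only nonconstant divisors are $n$ and the denominator of \eqref{eq:chart}, and both are positive at $w=0$. The same program can therefore be run on power series in $t$ truncated after order $p$, together with their first derivatives in the initial point. Then $p$ Picard iterations produce all the required $a_k$ and $V_k$, at total cost $b^CL$. This proves (1). Claim (2) is Lemma~\ref{lem:conv}.

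\textbf{Claims (3) and (4).}
With probability at least $1-\eta$, there is a first index $k_*\le T$ with $y^*_{k_*}\notin\Omega$, and all earlier points $y_k^*$ are $r$-good. On this event, Lemma~\ref{lem:local} and induction give
\[
\dist(y_k,y_k^*)+\tau\le(2\Gamma)^k\tau\le1/\Gamma\qquad(0\le k\le k_*).
\]
Since $E(y^*_{k_*})<\varepsilon/2$, the points $y_{k_*}$ and $y^*_{k_*}$ lie in the same component of $\{E<\varepsilon\}$. The flow never leaves this component, and by Lemma~\ref{lem:descent} neither does the iteration. This proves (3).

Under the hypothesis of (4), the component contains at most one solution. So the iteration and the flow converge to the same solution with probability at least $1-\eta$. Claim (4) now follows from Theorem~\ref{thm:flow}(2). \qed

\section{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}

\textbf{Step 1: Construction.}
Let $\theta:[0,1]\to[0,1]$ equal $3s$, $2-3s$ and $3s-2$ on the three consecutive thirds of the interval. Apply it coordinatewise. It maps each of the $3^m$ grid cells affinely onto the cube, and on the corner cell at a vertex $\sigma$ it is $y\mapsto\sigma+3(y-\sigma)$.

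Set $g=\theta$, except on the corner cells with $\sigma\in\cF(x)$. On such a cell, put $r=\|y-\sigma\|_\infty\le1/3$ and
\[
g(y,x)=\sigma+\frac{R(r)}r(y-\sigma),\qquad
R(r)=\begin{cases}6r^2,&r\le1/6,\\[1mm]
\Big(6^{-m}+\dfrac{6^m-1}{2^m-1}\,(r^m-6^{-m})\Big)^{1/m},&r\ge1/6.\end{cases}
\]
We have $R(1/6)=1/6$ and $R(1/3)=1$, so the pieces fit together continuously.

\textbf{Step 2: Size and regularity.}
Let $\hat\sigma_i$ be $3y_i-1$ clipped to $[0,1]$. Let $r=\max_i\min\{y_i,1-y_i\}$, and let $\bar r$ be $r$ clipped to $[1/6,1/3]$. Extend $\mathrm{Ver}$ to real arguments by replacing its gates with $\min$, $\max$ and $a\mapsto1-a$. Then, on the whole cube,
\[
g(y,x)=\theta(y)+\mathrm{Ver}(\hat\sigma,x)\Big(\min\{6r,1\}\frac{R(\bar r)}{\bar r}-3\Big)(y-\hat\sigma).
\]
Indeed, the bracket vanishes outside the corner cells, and inside them $\hat\sigma$ is the vertex. This formula is Lipschitz and has the stated size.

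\textbf{Step 3: Basins.}
Split the cell of each $\sigma\in\cF(x)$ into its \emph{trap} $\{r<1/6\}$ and its \emph{shell} $\{1/6\le r\le1/3\}$. Call all other cells \emph{free}. In a trap, $r$ is replaced by $6r^2$, so the orbit converges quadratically to $\sigma$. A free cell is mapped bijectively onto the cube with constant Jacobian. A shell is mapped bijectively onto the cube minus its own trap, also with constant Jacobian, because $R^m$ is an affine function of $r^m$.

Up to null sets, each of these images is a union of traps, shells and free cells. It follows by induction that, until a trap is entered, $y_k$ is uniform in its current piece given the pieces visited so far. The sequence of pieces is thus a finite Markov chain whose absorbing states are the traps.

The free cells fill at least a third of the cube, and the traps have total volume $|\cF(x)|6^{-m}$. So from any state the chain is absorbed within two steps with probability at least $|\cF(x)|6^{-m}/3$. This gives almost sure convergence and the bound on the expected time. Finally, the initial law and the transition probabilities are invariant under every permutation of $\cF(x)$, acting simultaneously on traps and shells. Hence all traps have the same absorption probability, namely $1/|\cF(x)|$. \qed

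\end{document}
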